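# Perfect Initial-State Secrecy Against Sensor Deception Attacks: Synthesis Is Ackermann-Complete for Deterministic and Boundedly Randomized Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to supervise a partially observed stochastic discrete-event system so that a sensor deception attacker learns nothing about its secret initial state. The attacker sees every observable event and may erase or replace vulnerable ones until the supervisor notices. We require the distribution of its view to be independent of the secret, for every attack and over an infinite horizon. The supervisor may remember its entire observation. It is either deterministic, or randomized with at most $k$ different lotteries and $m$ private states, where $k$ and $m$ are given and the probabilities are arbitrary reals. We prove that finite-state supervisors suffice and that the existence of a safe, deadlock-free and perfectly secret supervisor is decidable. The problem is ACKERMANN-complete, already for deterministic supervisors and plants with six events, and the memory required has no primitive recursive bound. It becomes undecidable if either bound on randomization is dropped, or if deterministic supervisors must also be nonblocking.

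## I. Introduction

A controller can protect a secret by preventing the behaviors that would expose it. For discrete-event systems (DES), a standard requirement of this kind is *initial-state opacity* [3]: an observer must never be certain that the system started from a secret state. Supervisors that enforce opacity against eavesdroppers have been studied extensively; see, e.g., [4], [5].

Yao, Yin and Li [1] showed that such a supervisor can be turned against the secret it protects. An attacker who edits the sensor stream can induce control decisions that reveal the initial state. They synthesize such attacks for a given supervisor, and [2] extends the synthesis to almost-sure detection. Opacity under active attacks is among the open directions in the recent overview [6].

In these works, the attacker succeeds only by excluding every non-secret initial state. However, deception can also change the frequencies of events. An attacker may then learn the secret with probability one without ever excluding anything (Example 1). The guarantee that rules out all inference is Shannon's *perfect secrecy* [7]: the attacker's view has the same distribution whether or not the initial state is secret.

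In this paper, we take the defender's point of view and synthesize supervisors that are perfectly secret against all attackers of [1]. We allow deterministic supervisors, and randomized ones with a given number $k$ of lotteries and a given number $m$ of private states. The results are as follows.

- Every solution can be replaced by a finite-state solution that uses the same lotteries. The bound on its size does not depend on any probability in the plant or the supervisor (Theorem 1).
- Existence of a solution is decidable, including the choice of the real probabilities in the lotteries (Theorem 2). This remains true when one supervisor must work for all values of unknown plant parameters (Corollary 1).
- The problem is ACKERMANN-complete for deterministic supervisors and for every fixed $k\ge2$ and $m$. Hardness holds even if eavesdroppers are defeated by a fixed two-state supervisor and the only possible attack is to erase one event (Theorem 3).
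- The problem is undecidable if $k$ or $m$ is left unbounded. For deterministic supervisors, it is also undecidable if nonblockingness is required (Theorem 4).

The structure used in [1] is finite because it records sets of states. Here the attacker's knowledge is a probability vector with infinitely many possible values, and a deceived supervisor does not know which one the attacker holds. We therefore associate with each supervisor the subspace of initial differences that it conceals. For a finite set of lotteries, all these subspaces lie in finitely many maximal ones, and the maximal ones serve as the states of a supervisor.

Our work is related to supervisor synthesis against sensor attacks for safety [8], [9], and to the verification of logical opacity under sensor attacks [10]. For fixed stochastic models, probabilistic opacity and equality of distributions can be verified by linear algebra [11], [12], also against an active observer [13]. Regarding synthesis, [14] studies the probability of logical disclosure and obtains undecidability results under partial observation, while [15] optimizes conditional entropy over a finite horizon.

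The closest result is that of Fijalkow, Kiefer and Shirmohammadi [16]. They show that it is undecidable whether an unrestricted randomized strategy can produce a given trace distribution. Theorem 4(a) adapts their idea of cancelling a bias with a history-dependent probability. Our complexity analysis follows the pattern of Benedikt, Duff, Sharad and Worrell for polynomial automata [17], which combines descending algebraic chains with a reduction from reset counter machines. Counting the components of a chain by dimension is also used in [18]. To our knowledge, the decidability and complexity of the present synthesis problem were not known, even without attacks.

Section II gives the preliminaries and Section III formulates the problem. Section IV introduces secrecy subspaces, which are reduced to a finite structure in Section V. Section VI presents the synthesis algorithm, Section VII proves the lower bounds, and Section VIII concludes.

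## II. Preliminary

### A. Stochastic DES

A plant is a finite automaton with weights,
$$G=(X,\Sigma,\delta,X_0,w).$$
Here $\delta:X\times\Sigma\to X$ is a partial transition function, $X_0$ is the set of initial states, and $w(x,\sigma)>0$ whenever $\delta(x,\sigma)$ is defined. The set of events defined at $x$ is $\Delta_G(x)$. Events are partitioned by observability and by controllability as $\Sigma=\Sigma_o\dot\cup\Sigma_{uo}=\Sigma_c\dot\cup\Sigma_{uc}$. The set of control decisions is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

At state $x$ under decision $\gamma$, the next event is drawn from $\Delta_G(x)\cap\gamma$ with probability proportional to its weight. If this set is empty, the plant *deadlocks*. We write $\mathsf{UR}_\gamma(x)$ for the set of states reachable from $x$ by strings in $(\Sigma_{uo}\cap\gamma)^*$.

For $\sigma\in\Sigma_o$, let $T_{\gamma,\sigma}(x,x')$ be the probability that, starting from $x$ under $\gamma$, the first observable event is $\sigma$ and leads to $x'$. These are absorption probabilities. They vanish if no observable event is reachable from $x$, and on the other states they solve a nonsingular linear system. Hence they are computable rational functions of the weights, defined for all positive weights.

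### B. Supervisors and State Estimates

Let $M=\{1,\dots,m\}$ be a set of *private states*. A *lottery* $\rho$ assigns to each $\mu\in M$ a probability distribution $\rho(\cdot,\cdot\mid\mu)$ on $\Gamma\times M$.

A *supervisor* $S$ assigns a lottery to every string in $\Sigma_o^*$. Its private state is initially $1$. It makes a draw at the start and after each event it receives. If the received string is $\beta$ and the private state is $\mu$, it draws $(\gamma,\mu')$ from $S(\beta)(\cdot,\cdot\mid\mu)$ and stores $\mu'$. The decision $\gamma$ stays in force until the next draw.

We say that $S$ is

- of *type $(k,m)$* if it has $m$ private states and takes at most $k$ different values;
- *deterministic* if $m=1$ and every $S(\beta)$ is concentrated on one decision;
- *finite-state* if $S(\beta)$ depends only on $\xi(z_0,\beta)$ for some deterministic finite automaton $(Z,\Sigma_o,\xi,z_0)$, whose states we call *public*.

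Deterministic supervisors are the usual maps $\Sigma_o^*\to\Gamma$. A type does not limit the number of draws or the way in which the lottery depends on $\beta$.

The supervisor also maintains a state estimate $q$, initially $X_0$. On receiving $\sigma$ while $\gamma$ is in force, it replaces $q$ by
$$\mathsf{up}(q,\gamma,\sigma)=\{x':T_{\gamma,\sigma}(x,x')>0\text{ for some }x\in q\}.$$
We put $\mathsf{up}(q,\gamma,\epsilon)=q$. If the estimate becomes empty, an *alarm* is raised and the plant is stopped. For deterministic supervisors, this is the detection rule of [1].

### C. Fast-Growing Complexity

Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{(x+1)}(x)$, where the superscript denotes iteration. The value $F_i(x)$ is nondecreasing in both $i$ and $x$. Put $F_\omega(x)=F_{x+1}(x)$.

The class ACKERMANN consists of the problems decidable in time $F_\omega(f(n))$ for some primitive recursive $f$. Hardness refers to primitive recursive reductions, and no hard problem has a primitive recursive algorithm [20].

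## III. Perfect Secrecy Against Active Attacks

### A. Motivating Example

**Example 1.** Let $X=\{0,1,0',1'\}$ and $X_0=\{0,1\}$, where state $1$ is secret. The events $a,b,e$ are observable, and only $b$ is controllable. Every state has self-loops $a$ and $b$. Event $e$ leads from $0$ to $0'$ and from $1$ to $1'$. All weights are $1$, except that $w(1',b)=2$.

Consider the supervisor that enables $b$ until it receives $e$. An eavesdropper sees the same distribution from both initial states. The two initial states also generate the same language, so no attack succeeds in the sense of [1].

Now suppose that the attacker erases $e$. The supervisor receives only $a$ and $b$, raises no alarm, and keeps $b$ enabled. The limiting frequency of $b$ is $1/2$ from state $0$ and $2/3$ from state $1$. Thus one erasure reveals the secret, in the limit, with probability one.

### B. Active Attackers and Problem Formulation

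We use the attack model of [1]. Let $\Sigma_v\subseteq\Sigma_o$ be the set of vulnerable events. Put $\mathcal V(\sigma)=\Sigma_v\cup\{\epsilon\}$ for $\sigma\in\Sigma_v$, and $\mathcal V(\sigma)=\{\sigma\}$ for other observable events. An *attacker* is a function $A$ with $A(\alpha\sigma)\in\mathcal V(\sigma)$ for all $\alpha\sigma\in\Sigma_o^+$. When the true observation becomes $\alpha\sigma$, the supervisor receives $A(\alpha\sigma)$. An erased event triggers no draw.

The attacker's *view* is the finite or infinite sequence of true observable events, followed by a special symbol if an alarm is raised. The attacker knows $G$ and $S$ but does not see the outcomes of the draws. As in [1], it may risk an alarm, and what it has learned by then counts.

The secret is a bit $\theta$. The initial state has distribution $\pi_\theta$, where $\pi_1$ is supported on the secret states $X_{sec}\subseteq X_0$ and $\pi_0$ on $X_0\setminus X_{sec}$. We are also given a set $X_{bad}$ of forbidden states.

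**Definition 1.** A supervisor is *perfectly secret* if, for every attacker, the view has the same distribution for $\theta=0$ and $\theta=1$. It is *legal* if, without tampering and for both values of $\theta$, the plant almost surely avoids $X_{bad}$ and never deadlocks.

Randomized attackers are covered by conditioning on their coins. Exact equality is the relevant requirement when a secret is reused. If it fails, some finite view has different probabilities for the two values of $\theta$. An attacker who can watch independent restarts then recovers $\theta$ almost surely, by the law of large numbers.

**Problem 1 (Perfectly Secret Supervisor Synthesis).** Given $G$, $\Sigma_v$, $X_{bad}$, $\pi_0$ and $\pi_1$, with all numbers rational, decide whether a legal and perfectly secret supervisor exists, and construct one if so. In the *deterministic version*, the supervisor must be deterministic. In the *randomized version*, $k$ and $m$ are also given and the supervisor must have type $(k,m)$.

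## IV. The Secrecy Subspace of a Supervisor

We first express both requirements by linear equations. A *configuration* is an element $(x,q,\gamma,\mu)$ of
$$C=X\times2^X\times\Gamma\times M.$$
Let $\iota_\theta\in\mathbb R^C$ be the row vector with entry $\pi_\theta(x)$ at $(x,X_0,\Sigma,1)$ and zero elsewhere. The decision $\Sigma$ is a placeholder that the first draw overwrites.

For a lottery $\rho$ and an *edit* $(\sigma,\hat\sigma)$, where $\hat\sigma\in\mathcal V(\sigma)$, define matrices on $C$ by
$$D_\rho\big((x,q,\gamma,\mu),(x,q,\gamma',\mu')\big)=\rho(\gamma',\mu'\mid\mu),$$
$$E_{\sigma,\hat\sigma}\big((x,q,\gamma,\mu),(x',\mathsf{up}(q,\gamma,\hat\sigma),\gamma,\mu)\big)=T_{\gamma,\sigma}(x,x')\quad\text{if }q\ne\emptyset.$$
All other entries are zero.

An *extended string* $h$ is a finite sequence of edits. Its true and tampered components are the strings $\mathsf{obs}(h)$ and $\mathsf{tam}(h)$. It is *honest* if $\hat\sigma=\sigma$ in every edit. Define $R_S(\epsilon)=D_{S(\epsilon)}$ and
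$$R_S\big(h(\sigma,\hat\sigma)\big)=
\begin{cases}
R_S(h)E_{\sigma,\epsilon}&\text{if }\hat\sigma=\epsilon,\\
R_S(h)E_{\sigma,\hat\sigma}D_{S(\mathsf{tam}(h)\hat\sigma)}&\text{otherwise.}
\end{cases}$$

Let $\mathbf 1_{run}$ and $\mathbf 1_{att}$ be the indicator columns of the configurations with $q\ne\emptyset$ and $q=\emptyset$, respectively. Let $\mathbf 1_{bad}$ indicate those for which $\mathsf{UR}_\gamma(x)$ contains a forbidden state or a state that deadlocks under $\gamma$. For row vectors $v$ and $u$, consider the tests
$$vR_S(h)\mathbf 1_{run}=vR_S(h)\mathbf 1_{att}=0,\tag{1}$$
$$uR_S(h)\mathbf 1_{bad}=0\quad\text{if }h\text{ is honest}.\tag{2}$$
Put $v_0=\iota_1-\iota_0$ and $u_0=\iota_1+\iota_0$.

**Proposition 1.** $S$ is perfectly secret iff $v_0$ satisfies (1) for all $h$. It is legal iff $u_0$ satisfies (2) for all $h$.

*Proof.* Suppose that $A$ edits $\alpha=\mathsf{obs}(h)$ as $h$ prescribes. By induction on $|h|$, the entry of $\iota_\theta R_S(h)$ at $y\in C$ is the probability that the true observation begins with $\alpha$ and the configuration just after $\alpha$ has been processed is $y$.

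Thus the view begins with $\alpha$ with probability $\iota_\theta R_S(h)(\mathbf 1_{run}+\mathbf 1_{att})$. It equals $\alpha$ followed by an alarm with probability $\iota_\theta R_S(h)\mathbf 1_{att}$. These prefix probabilities determine the distribution of the view, and every $h$ is prescribed by some attacker. This proves the first claim.

Without tampering, no alarm occurs, since the estimate contains the true state. Every finite run consists of finitely many observed steps followed by unobservable events under the current decision. So legality fails iff some honest $h$ gives positive probability to a configuration indicated by $\mathbf 1_{bad}$. All terms in (2) are nonnegative for $u=u_0$, which proves the second claim. ∎

**Example 2.** In Example 1, take $h=(e,\epsilon)(b,b)$. Then $v_0R_S(h)\mathbf 1_{run}=\frac13\left(\frac23-\frac12\right)=\frac1{18}$, so test (1) detects the leak.

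**Definition 2 (Secrecy Subspace).** Let $V=\mathbb R^C\times\mathbb R^C$. For $t\ge0$, let $W_t(S)$ be the subspace of pairs $(v,u)\in V$ that satisfy (1) and (2) for every $h$ with $|\mathsf{tam}(h)|<t$. The *secrecy subspace* of $S$ is $W(S)=\bigcap_tW_t(S)$.

In particular, $W_0(S)=V$. By Proposition 1, $S$ is legal and perfectly secret iff $(v_0,u_0)\in W(S)$. The index $t$ counts received events, so $W_1(S)$ already accounts for arbitrarily many erasures.

Let $\mathcal E$ be the set of all finite products of the matrices $E_{\sigma,\epsilon}$, $\sigma\in\Sigma_v$, including the identity. For a lottery $\rho$ and subspaces $(U_\sigma)_{\sigma\in\Sigma_o}$ of $V$, let $\Phi_\rho((U_\sigma)_\sigma)$ be the subspace of pairs $(v,u)$ such that

1. $uD_\rho\mathbf 1_{bad}=0$, and $vD_\rho E\mathbf 1_{run}=vD_\rho E\mathbf 1_{att}=0$ for all $E\in\mathcal E$;
2. $(vD_\rho EE_{\sigma,\hat\sigma},\,0)\in U_{\hat\sigma}$ for all $E\in\mathcal E$ and all edits with $\hat\sigma\ne\epsilon$;
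3. $(0,\,uD_\rho E_{\sigma,\sigma})\in U_\sigma$ for all $\sigma\in\Sigma_o$.

The operator $\Phi_\rho$ is monotone in every argument. It suffices to use products of length at most $|C|$ in $\mathcal E$. Indeed, for a fixed $v$, the span of the vectors $vD_\rho E$ with $E$ of length at most $j$ grows strictly with $j$ until it becomes constant.

Write $S_\sigma$ for the supervisor $\beta\mapsto S(\sigma\beta)$.

**Proposition 2.** $W_{t+1}(S)=\Phi_{S(\epsilon)}\big((W_t(S_\sigma))_\sigma\big)$.

*Proof.* Let $\rho=S(\epsilon)$. The matrices $R_S(h)$ with $\mathsf{tam}(h)=\epsilon$ are exactly $D_\rho E$ for $E\in\mathcal E$. The only honest such $h$ is empty. These strings give condition 1.

Every other $h$ factors uniquely as $h_0(\sigma,\hat\sigma)h'$ with $\mathsf{tam}(h_0)=\epsilon$ and $\hat\sigma\ne\epsilon$. Then
$$R_S(h)=D_\rho EE_{\sigma,\hat\sigma}R_{S_{\hat\sigma}}(h'),$$
where $E\in\mathcal E$ is the product along $h_0$. Moreover, $|\mathsf{tam}(h)|<t+1$ iff $|\mathsf{tam}(h')|<t$. Hence (1) for these strings is condition 2.

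Such an $h$ is honest iff $h_0$ is empty, $\hat\sigma=\sigma$ and $h'$ is honest. Hence (2) for these strings is condition 3. ∎

## V. The Maximal Subspace Structure

Different supervisors may conceal different things, so their secrecy subspaces need not have a largest member. We keep all maximal candidates. Fix a set $K$ of $k\ge1$ lotteries, and define
$$\mathcal W_0=\{V\},\qquad
\mathcal W_{t+1}=\max\big\{\Phi_\rho((U_\sigma)_\sigma):\rho\in K,\ U_\sigma\in\mathcal W_t\big\},\tag{3}$$
where $\max$ retains the members that are maximal under inclusion.

**Lemma 1.** For every $t$:

(a) if $S$ takes its values in $K$, then $W_t(S)$ is contained in a member of $\mathcal W_t$;

(b) every member of $\mathcal W_{t+1}$ is contained in a member of $\mathcal W_t$.

*Proof.* Both claims hold for $t=0$, and we use induction.

For (a), choose $U_\sigma\in\mathcal W_t$ containing $W_t(S_\sigma)$. Proposition 2 gives $W_{t+1}(S)\subseteq\Phi_{S(\epsilon)}((U_\sigma)_\sigma)$, which lies in a member of $\mathcal W_{t+1}$.

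For (b), let $t\ge1$ and $U=\Phi_\rho((U_\sigma)_\sigma)$ with $U_\sigma\in\mathcal W_t$. Choose $U'_\sigma\in\mathcal W_{t-1}$ containing $U_\sigma$. Then $U\subseteq\Phi_\rho((U'_\sigma)_\sigma)$, which lies in a member of $\mathcal W_t$. ∎

Put
$$d=\dim V=2|C|,\qquad s=\max\{2,k,|\Sigma_o|\},\qquad N=F_{2d+6}(s).$$

**Lemma 2.** There is $t^*\le N$ such that $\mathcal W_{t^*+1}=\mathcal W_{t^*}$ and $|\mathcal W_{t^*}|\le N$.

*Proof.* The *profile* of $\mathcal W_t$ lists the numbers of its members of dimensions $d,d-1,\dots,0$. We first show that the profile decreases lexicographically whenever $\mathcal W_{t+1}\ne\mathcal W_t$.

Let $j$ be the largest dimension that occurs in the symmetric difference of the two families. Suppose that $U\in\mathcal W_{t+1}\setminus\mathcal W_t$ has dimension $j$. By Lemma 1(b), $U\subsetneq U'$ for some $U'\in\mathcal W_t$. Since $\dim U'>j$, we also have $U'\in\mathcal W_{t+1}$, contradicting the maximality of $U$. So the families agree above dimension $j$, and in dimension $j$ members are only removed.

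Next we bound the length of the descent. From $|\mathcal W_{t+1}|\le s|\mathcal W_t|^s$ we get $|\mathcal W_t|\le s^{1+s+\dots+s^{t-1}}\le s^{s^t}$. Measure time by $\tau=t+s$. The family at time $\tau$ then has at most $\tau^{\tau^\tau}\le F_3(\tau)$ members.

*Claim.* Let $0\le j\le d+1$ and $\tau\ge s$. If the profile decreases at every step of the interval $[\tau,F_{3+2j}(\tau)]$, then some entry of dimension at least $j$ changes in this interval.

The case $j=0$ is clear. Assume the claim for $j\le d$, and put $i=3+2j$. Suppose that the profile decreases at every step of $[\tau,F_{i+2}(\tau)]$ while all entries of dimension greater than $j$ stay constant. Then entry $j$ never increases in this interval. We have
$$F_i^{(F_3(\tau)+1)}(\tau)\le F_{i+1}(F_3(\tau))\le F_{i+1}(F_{i+1}(\tau))\le F_{i+2}(\tau).$$
So the interval contains the subintervals $[F_i^{(l)}(\tau),F_i^{(l+1)}(\tau)]$ for $0\le l\le F_3(\tau)$. By the induction hypothesis, entry $j$ drops in each of them. It thus drops $F_3(\tau)+1$ times from a value of at most $F_3(\tau)$, which is impossible. This proves the claim.

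There are no entries of dimension at least $d+1$. The claim for $j=d+1$ therefore shows that the iteration becomes stationary at some $t^*$ with $t^*+s<F_{2d+5}(s)$. Finally, $|\mathcal W_{t^*}|\le F_3(F_{2d+5}(s))\le N$. ∎

**Definition 3 (Maximal Subspace Structure).** Let $Z=\mathcal W_{t^*}$. For each $U\in Z$, choose a representation $U=\Phi_\rho((U_\sigma)_\sigma)$ with $\rho\in K$ and all $U_\sigma\in Z$. One exists because $Z=\mathcal W_{t^*+1}$. Label $U$ by $\rho$ and set $\xi(U,\sigma)=U_\sigma$. We write $S^U$ for the finite-state supervisor obtained by starting this automaton at $U$.

**Theorem 1.** Let the weights and initial probabilities be arbitrary reals. If a legal and perfectly secret supervisor takes its values in a set $K$ of $k$ lotteries, then there is one with values in $K$ and at most $N$ public states. More precisely, such a supervisor exists iff $(v_0,u_0)\in U$ for some $U\in Z$, and then $S^U$ is one.

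*Proof.* If $S$ is such a supervisor, then $(v_0,u_0)\in W_{t^*}(S)$. By Lemma 1(a), this subspace lies in some $U\in Z$.

Conversely, we show by induction on $t$ that $U\subseteq W_t(S^U)$ for all $U\in Z$. This is clear for $t=0$. Since $(S^U)_\sigma=S^{U_\sigma}$, monotonicity and Proposition 2 give
$$U=\Phi_\rho((U_\sigma)_\sigma)\subseteq\Phi_\rho\big((W_t(S^{U_\sigma}))_\sigma\big)=W_{t+1}(S^U).$$
Hence $U\subseteq W(S^U)$, and Proposition 1 applies. ∎

## VI. Synthesis of Secret Supervisors

In the deterministic version, $K$ is the set of the $|\Gamma|$ deterministic lotteries. Iteration (3) can then be carried out by Gaussian elimination, and Theorem 1 supplies the supervisor. In the randomized version, $K$ ranges over a continuum. We handle this by using the fact that $N$ is the same for every $K$.

**Theorem 2.** Both versions of Problem 1 are in ACKERMANN. If a solution exists, one can compute a finite-state solution whose lotteries have algebraic entries.

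*Proof.* By Theorem 1, it suffices to examine the automata $(Z,\Sigma_o,\xi,z_0)$ with $|Z|\le N$ whose states are labelled by indices in $\{1,\dots,k\}$. Fix one. Any choice of lotteries $\rho_1,\dots,\rho_k$ turns it into a supervisor $S$. For $z\in Z$, put
$$L_t(z)=\operatorname{span}\{v_0R_S(h):|h|\le t,\ \xi(z_0,\mathsf{tam}(h))=z\}.$$

Appending an edit multiplies $v_0R_S(h)$ by a matrix that depends only on the edit and on $z$. So the tuple $L_{t+1}$ is obtained from $L_t$ by a rule that does not depend on $t$. These tuples increase, and their total dimension is at most $|C||Z|$. As in [12], they are therefore constant from $t=|C||Z|$ on. The same argument applies to $u_0$ and honest strings.

Thus, whatever the lotteries are, the tests of Proposition 1 need only be checked for $|h|\le|C||Z|$. They form a finite system of polynomial equations in the lottery entries, with rational coefficients. Add the constraints that the lotteries consist of probability distributions. In the deterministic version, take $k=|\Gamma|$ and $m=1$, and require all entries to be $0$ or $1$.

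Solvability of such a system over the reals can be decided, and an algebraic solution found, in elementary time [21]. The total time is elementary in $N$ and the input size. Since $d$ and $s$ are elementary in the input size, the problem is in ACKERMANN. ∎

**Example 3.** In Example 1, always disabling $b$ is a solution. Every solution must disable $b$ after every string $a^n$, although $b$ is harmless at all states that the supervisor then considers possible. Otherwise, let $n$ be least such that $b$ is enabled after $a^n$ with probability $\varepsilon>0$. For $h=(a,a)^n(e,\epsilon)(b,b)$, we get $v_0R_S(h)\mathbf 1_{run}=2^{-n}\varepsilon/18\ne0$.

One may not know the weights exactly, or one may be content with arbitrarily small leakage. Both cases follow from the above. Define the *advantage* against $S$ as the supremum, over all attackers, of the total variation distance between the two distributions of the view.

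**Corollary 1.** The following hold for both versions of Problem 1.

(a) Suppose that some weights are symbols $\zeta_1,\dots,\zeta_l$, possibly shared among transitions, and that one supervisor must be a solution for all positive values of the symbols. Then $N$ public states still suffice, and existence is in ACKERMANN.

(b) If the prescribed class contains legal supervisors with arbitrarily small advantage, then it contains a solution.

*Proof.* (a) Let $S$ be a solution for all $\zeta$, and let $\mathbb F$ be the countable field generated by the entries of its lotteries. Choose positive values $\zeta^*$ that are algebraically independent over $\mathbb F$. Theorem 1, applied at $\zeta^*$, gives a supervisor $S'$ with at most $N$ public states and no new lotteries.

Each test for $S'$ is a rational function of $\zeta$ over $\mathbb F$. It vanishes at $\zeta^*$, so it vanishes identically. To decide existence, proceed as in Theorem 2, clear denominators, and equate the coefficients of all monomials in $\zeta$ to zero.

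(b) Represent a supervisor by $k$ lotteries and a map $\Sigma_o^*\to\{1,\dots,k\}$. These representations form a compact space on which every test is continuous. The absolute value of each expression in (1), with $v=v_0$, is at most the advantage. Hence any limit point of a sequence of legal supervisors whose advantages tend to zero passes all tests. ∎

## VII. Hardness and Undecidability

For the lower bounds, we let the plant encrypt the secret with a hidden one-time pad whose bias stores a counter. The ciphertext is harmless exactly when the counter is zero.

### A. Counter Games

A *counter game* has finitely many locations, a start location, and integer counters $\nu_1,\dots,\nu_r$, initially zero. Each location $\ell$ has two successors $\ell^0,\ell^1$, possibly equal, and carries one of the following instructions:

- $\mathsf{skip}$ or $\mathsf{choose}$, which leave the counters unchanged;
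- $\mathsf{inc}(i)$, $\mathsf{dec}(i)$ or $\mathsf{reset}(i)$, which add $1$ to $\nu_i$, subtract $1$ from it, or set it to $0$;
- the assertion $\mathsf{zero}(i)$ that $\nu_i=0$, or the assertion $\mathsf{nonneg}(i)$ that $\nu_i\ge0$.

A move executes the instruction, selects a bit $b$, and goes to $\ell^b$. The bit is selected by *Controller* at $\mathsf{choose}$ locations and by *Spoiler* elsewhere. Finite plays are thus bit strings. A strategy of Controller is *winning* if no play conforming to it reaches a false assertion, and *losing* otherwise.

There is a $\mathsf{skip}$ location $\mathsf{stop}$ whose only successor is itself. Every $\mathsf{nonneg}$ location leads only to $\mathsf{stop}$. We abbreviate the sequence $\mathsf{reset}(1),\mathsf{inc}(1),\mathsf{zero}(1),\mathsf{stop}$ by $\mathsf{fail}$.

### B. Encoding a Game in a Plant

The plant has observable events $0,1$ and unobservable events $\mathsf u_0,\mathsf u_1,c$. Only $c$ is controllable, and all weights are $1$.

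A state at which exactly $\mathsf u_0$ and $\mathsf u_1$ are defined tosses a hidden fair coin. A state at which exactly $\mathsf u_0$ and $c$ are defined is a *probe*. At a probe, $c$ occurs with probability $1/2$ if enabled and with probability $0$ otherwise.

The *main states* are triples $(\ell,\kappa,p)$. They consist of a location, a *carrier* bit $\kappa$, and a *pad* $p\in\{\bot\}\cup(\{1,\dots,r\}\times\{0,1\})$.

There is one initial state for each $\theta$. From it, hidden tosses set $\kappa=\theta$ with probability $3/4$. Further tosses independently draw $p$ from a fixed dyadic distribution of full support that gives equal mass to $(i,0)$ and $(i,1)$. The plant then enters the start location.

From each main state, a bounded tree of auxiliary states performs one *round*. The round ends by emitting a bit $b$ and entering a main state at $\ell^b$. The bit $b$ is a fresh fair toss unless the table says otherwise.

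| Instruction | Round |
|---|---|
| $\mathsf{skip}$ | No change. |
| $\mathsf{inc}(i)$ | If $p=(i,1)$, set $p=\bot$ with probability $1/2$. |
| $\mathsf{dec}(i)$ | If $p=(i,0)$, set $p=\bot$ with probability $1/2$. |
| $\mathsf{reset}(i)$ | If $p=(i,j)$, replace $j$ by a fair bit. |
| $\mathsf{zero}(i)$ | If $p=(i,j)$, set $b=\kappa\oplus j$ and then replace $j$ by a fair bit. |
| $\mathsf{nonneg}(i)$ | Probe. If $c$ occurs, set $b=1-\kappa$. Otherwise act as in $\mathsf{zero}(i)$. |
| $\mathsf{choose}$ | Probe. If $c$ occurs and $b=0$, flip $\kappa$. If $c$ does not occur and $b=1$, replace $\kappa$ by a fair bit. |

The plant has polynomial size, and every state has an uncontrollable event. We take $X_{bad}=\emptyset$, so every supervisor is legal. A pad $\bot$ stays $\bot$ and permits both bits in every round, under either decision. Hence no bit string ever raises an alarm.

Until further notice, $\Sigma_v=\emptyset$. A deterministic supervisor *induces* the strategy that selects $1$ exactly when $c$ is enabled. We write $\Pr_\theta[\alpha]$ for the probability that the observation begins with $\alpha$.

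**Lemma 3.** Fix a deterministic supervisor. Let $\alpha$ be a play of length $t$ whose moves execute no false assertion and no $\mathsf{nonneg}$. Suppose that it ends at $\ell$ with counters $\nu$. Then the probability of emitting $\alpha$ and thereby entering $(\ell,\kappa,p)$ is
$$2^{-t}\cdot\frac{1+(-1)^{\kappa\oplus\theta}\lambda}{2}\cdot\eta(p).\tag{4}$$
Here $\eta$ is a distribution of full support that depends only on $\alpha$ and satisfies $\eta(i,0)=2^{\nu_i}\eta(i,1)$. The number $\lambda\ge0$ does not depend on $\theta$, and it is positive iff $\alpha$ conforms to the induced strategy.

*Proof.* Initially, (4) holds with $\lambda=1/2$. We check each kind of round.

For $\mathsf{skip}$, $\mathsf{inc}$, $\mathsf{dec}$ and $\mathsf{reset}$, the emitted bit is independent and fair, and $\kappa$ is untouched. An increment moves half of $\eta(i,1)$ to $\bot$. A decrement moves half of $\eta(i,0)$ to $\bot$. A reset equalizes the two masses. Each has the required effect on their ratio.

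For a true $\mathsf{zero}(i)$, we have $\eta(i,0)=\eta(i,1)$. Given $\kappa$, the probability of emitting $b$ and ending with pad $(i,j)$ is $\eta(i,\kappa\oplus b)/2=\eta(i,j)/2$. For any other pad $p$, it is $\eta(p)/2$. So $\lambda$ and $\eta$ are unchanged.

For $\mathsf{choose}$, the bit is fair and the pad is untouched. If $c$ is disabled, $\lambda$ is multiplied by $1$ when $b=0$ and by $0$ when $b=1$. If $c$ is enabled, it is multiplied by $0$ when $b=0$ and by $1/2$ when $b=1$. ∎

Suppose that the location $\ell$ in Lemma 3 carries an assertion about $\nu_i$. Put $\chi=\eta(i,0)-\eta(i,1)$. Then $|\chi|<1$, and $\chi$ has the sign of $\nu_i$. By (4), the conditional mean of $(-1)^\kappa$ is $(-1)^\theta\lambda$, and $\kappa$ is independent of the pad. Therefore
$$\Pr\nolimits_0[\alpha0]-\Pr\nolimits_1[\alpha0]=
\begin{cases}
2^{-t}\lambda(\chi-1)/2&\text{at }\mathsf{nonneg}(i)\text{ with }c\text{ enabled},\\
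2^{-t}\lambda\chi&\text{otherwise.}
\end{cases}\tag{5}$$

Any supervisor $S$, whatever its lotteries and private states, can implement its draws using a sequence $\omega$ of independent uniform random numbers. Fixing $\omega$ gives a deterministic supervisor $S^\omega$.

**Lemma 4.**

(a) If the strategy induced by $S^\omega$ is losing with positive probability, then the distribution of the observation depends on $\theta$.

(b) Let $f$ be a winning strategy, and let $S$ have one private state. After plays conforming to $f$, suppose that $S$ induces $f$ at $\mathsf{choose}$ locations and enables $c$ with probability $2\chi/(1+\chi)$ at $\mathsf{nonneg}$ locations. Let its other decisions be deterministic but arbitrary. Then the distribution of the observation does not depend on $\theta$.

*Proof.* (a) A losing strategy has a conforming play that ends on first reaching a false assertion. Such a play has executed no $\mathsf{nonneg}$, since that leads to $\mathsf{stop}$. There are countably many finite plays, so one such play $\alpha$ conforms to the induced strategy with positive probability.

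For this $\alpha$, the number $\chi\ne0$ does not depend on $\omega$. It is negative if the assertion is $\mathsf{nonneg}$. So for every $\omega$, the difference (5) is zero or has the sign of $\chi$. It is nonzero whenever $\alpha$ conforms. Its average over $\omega$ is therefore nonzero.

(b) Along conforming plays, every bit is fair for both values of $\theta$. Before a $\mathsf{nonneg}$ round, this follows from Lemma 3. In such a round we have $0\le\chi<1$, so $y=2\chi/(1+\chi)$ is a probability. The bit is fair because
$$(1-y)\chi+y(\chi-1)/2=0.$$
Afterwards the location is $\mathsf{stop}$, where all bits are fair.

Immediately after the first nonconforming move, Lemma 3 gives $\lambda=0$. The joint probabilities of this play and the main states are then the same for both values of $\theta$. Hence so are the probabilities of all its continuations. ∎

### C. Ackermann-Hardness

A *reset counter machine* is a nondeterministic finite control with counters over $\mathbb N$, initially zero. Each transition increments a counter, resets it, or decrements it, and a decrement is blocked at zero. Deciding whether a given control state is reachable is ACKERMANN-hard [19], [20].

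**Theorem 3.** Problem 1 is ACKERMANN-complete for deterministic supervisors and for every fixed type $(k,m)$ with $k\ge2$. Hardness holds for plants with unit weights and at most six events, one of them controllable, in which every supervisor is legal. It holds under either of the following further restrictions:

(i) $\Sigma_v=\emptyset$;

(ii) $\Sigma_v=\{e\}$, the event $e$ occurs at most once in any run, and a fixed two-state deterministic supervisor leaks nothing in the absence of tampering.

In either case, no primitive recursive function of $|X|$ bounds the least total number $|Z|\cdot m$ of states of a finite-state solution, taken over all types, on the solvable instances.

*Proof.* Membership is Theorem 2. Given a reset counter machine, build a game in which Spoiler selects the machine's transitions through trees of $\mathsf{skip}$ locations. The target state leads to $\mathsf{fail}$. Other states without outgoing transitions lead to $\mathsf{stop}$. Before each $\mathsf{dec}(i)$, Controller either allows it or *challenges*. A challenge leads to $\mathsf{zero}(i)$ and then to $\mathsf{stop}$.

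If the target is unreachable, Controller wins by challenging exactly when $\nu_i=0$. If the target is reachable, Spoiler follows a run to it. Every challenge along this run gives a false assertion, and without a challenge the play reaches $\mathsf{fail}$. So Controller has a winning strategy iff the target is unreachable.

The game has no $\mathsf{nonneg}$ location. By Lemma 4, a deterministic solution exists if the target is unreachable, and no solution of any kind exists otherwise. Since $|\Gamma|=2$, a deterministic solution yields one of every type with $k\ge2$. This proves (i).

For (ii), add two $\mathsf{choose}$ locations:

- $\ell_A$, where bit $0$ leads to the start of the game and bit $1$ to $\mathsf{stop}$;
- $\ell_B$, where bit $0$ leads to $\mathsf{stop}$ and bit $1$ to $\mathsf{fail}$.

After initializing $\kappa$ and $p$, the plant tosses one more coin. It either emits a new uncontrollable, vulnerable event $e$ and enters $\ell_A$, or silently enters $\ell_B$. No string in $\{\epsilon,e\}\{0,1\}^*$ raises an alarm.

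The view reveals the outcome of this toss, which is independent of $\theta$. So a supervisor is perfectly secret iff it leaks nothing in each of three situations:

1. the play starts at $\ell_B$;
2. it starts at $\ell_A$ and $e$ is erased;
3. it starts at $\ell_A$ and $e$ is delivered.

Consider the two-state supervisor that enables $c$ iff the last received event is $e$. It selects $\mathsf{stop}$ in situations 1 and 3. By Lemma 4(b), it leaks nothing without tampering.

Suppose that Controller wins the original game. On strings beginning with $e$, use the supervisor just described. On bit strings, first select $0$ and then follow the winning strategy as if the play had started at $\ell_A$. The induced strategy is winning in all three situations, so this supervisor is a solution.

Suppose instead that Controller has no winning strategy, and let $S$ be any supervisor. The first decision of $S^\omega$ is the same in situations 1 and 2. If it selects $1$, the induced strategy is losing in situation 1. If it selects $0$, it is losing in situation 2. One of these cases has positive probability, so $S$ leaks by Lemma 4(a).

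Finally, suppose that a primitive recursive bound on $|Z|\cdot m$ existed. A finite-state supervisor uses at most $|Z|$ lotteries. The search in Theorem 2, restricted by this bound, would then decide an ACKERMANN-hard problem in primitive recursive time, which is impossible. ∎

In these plants, every pair $(\kappa,p)$ is possible from both initial states. Logical initial-state opacity therefore holds under every deterministic supervisor and every attack.

### D. Undecidable Extensions

A *Minsky machine* is a deterministic program with two counters over $\mathbb N$, initially zero. Its instructions are increments, *accept*, *reject*, and conditionals of the form "if $\nu_i=0$ go to $\ell$, else decrement $\nu_i$ and go to $\ell'$". These machines simulate Turing machines [22]. Hence no decidable set contains all accepting machines and no rejecting machine.

Given a set of marked states, a deterministic supervisor is *nonblocking* if every run of the closed loop without tampering can be extended to a marked state.

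**Theorem 4.** The following problems are undecidable, even for unit weights and $\Sigma_v=\emptyset$.

(a) Does a legal and perfectly secret supervisor exist in a class $\mathcal S$? Here $\mathcal S$ is any one of these classes: all supervisors; all finite-state supervisors; those of type $(k,1)$ for some $k$; those of type $(3,m)$ for some $m$.

(b) Does a deterministic, legal, perfectly secret and nonblocking supervisor exist?

*Proof.* (a) Translate a Minsky machine into a game, sending *accept* to $\mathsf{stop}$ and *reject* to $\mathsf{fail}$. At a conditional, Controller chooses the branch. The zero branch executes $\mathsf{zero}(i)$ and goes to $\ell$. The other branch executes $\mathsf{dec}(i)$, after which Spoiler either goes to $\ell'$ or executes $\mathsf{nonneg}(i)$.

If the machine rejects, every strategy is losing. Indeed, Spoiler can turn the first incorrect choice of branch into a false assertion, and correct choices lead to $\mathsf{fail}$. By Lemma 4(a), no supervisor is perfectly secret.

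If the machine accepts, choosing correctly is winning, and all conforming plays reach $\mathsf{stop}$ within a bounded number of moves. Lemma 4(b) gives a solution with one private state that disables $c$ after all but finitely many strings. This solution is finite-state, and it has type $(k,1)$ for some $k$.

Its automaton can also be kept in the private state. One lottery makes the initial draw. One lottery for each received bit updates the automaton state and draws the decision prescribed there. This gives a solution of type $(3,m)$ for some $m$. A decision procedure for any of the four classes would thus separate accepting from rejecting machines.

(b) In the translation above, replace Spoiler's choice and the assertion $\mathsf{nonneg}(i)$ by the following block, which uses a third counter:
$$\big(\mathsf{dec}(i);\mathsf{inc}(3)\big)^*;\ \mathsf{zero}(i);\ \big(\mathsf{inc}(i);\mathsf{dec}(3)\big)^*;\ \mathsf{zero}(3).$$
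Controller decides when to leave each loop. If $\nu_3=0$ on entry, the block can be completed without a false assertion iff $\nu_i\ge0$, and every such completion restores both counters. So the machine accepts iff some play reaches $\mathsf{stop}$ without a false assertion. Only $\mathsf{choose}$ locations now have distinct successors.

In the plant, implement $\mathsf{choose}$ by two controllable observable events $c_0,c_1$, where $c_b$ leads directly from $(\ell,\kappa,p)$ to $(\ell^b,\kappa,p)$. Mark the main states at $\mathsf{stop}$.

The probability of $c_b$ does not depend on $\theta$, $\kappa$ or $p$. Hence (4) and (5) hold with $\lambda=1/2$, and with $2^{-t}$ replaced by the probability of $\alpha$, which is the same for both values of $\theta$. A deterministic supervisor is therefore perfectly secret iff no play of positive probability reaches a false assertion.

A nonblocking supervisor reaches $\mathsf{stop}$ with positive probability. If it is also perfectly secret, the machine thus accepts. Conversely, suppose that the machine accepts, and fix a play that reaches $\mathsf{stop}$ without a false assertion. At each choice, enable only the event that follows this play. The resulting supervisor is legal, nonblocking and perfectly secret. ∎

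## VIII. Conclusion

We studied supervisors that make the view of every sensor deception attacker independent of the initial secret. For deterministic supervisors, and for randomized supervisors with given bounds on lotteries and private states, finite memory suffices and synthesis is decidable in Ackermannian time. This bound is matched for deterministic supervisors and for every type with at least two lotteries, even when the attacker can only erase a single event. Dropping either bound on randomization leads to undecidability, as does requiring a deterministic supervisor to be nonblocking.

The results concern zero leakage. Comparing the total variation distance with a given threshold is undecidable already for two fixed labelled Markov chains [23]. It remains open which natural classes of plants have few maximal secrecy subspaces, so that iteration (3) is efficient.

## References

[1] J. Yao, X. Yin and S. Li, "Sensor deception attacks against initial-state privacy in supervisory control systems," arXiv:2203.17096, 2022.

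[2] J. Yao, S. Li and X. Yin, "Sensor deception attacks against security in supervisory control systems," *Automatica*, vol. 159, 2024.

[3] A. Saboori and C. N. Hadjicostis, "Verification of initial-state opacity in security applications of discrete event systems," *Information Sciences*, vol. 246, 2013.

[4] J. Dubreil, P. Darondeau and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[5] Y. Xie, X. Yin and S. Li, "Opacity enforcing supervisory control using nondeterministic supervisors," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[6] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[7] C. E. Shannon, "Communication theory of secrecy systems," *Bell System Technical Journal*, vol. 28, 1949.

[8] R. Meira-Góes, S. Lafortune and H. Marchand, "Synthesis of supervisors robust against sensor deception attacks," *IEEE Trans. Automatic Control*, vol. 66, 2021.

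[9] R. Su, "On decidability of existence of nonblocking supervisors resilient to smart sensor attacks," arXiv:2009.02626, 2020.

[10] S. Zheng, Y. Liu, S. Shu and F. Lin, "Opacity of discrete event systems under sensor attacks," arXiv:2611.13053, 2026.

[11] C. Keroglou and C. N. Hadjicostis, "Probabilistic system opacity in discrete event systems," *Discrete Event Dynamic Systems*, vol. 28, 2018.

[12] W.-G. Tzeng, "A polynomial-time algorithm for the equivalence of probabilistic automata," *SIAM J. Computing*, vol. 21, 1992.

[13] R. Chadha, A. P. Sistla and M. Viswanathan, "Verification of randomized security protocols," in *Proc. LICS*, 2017.

[14] B. Bérard, K. Chatterjee and N. Sznajder, "Probabilistic opacity for Markov decision processes," *Information Processing Letters*, vol. 115, 2015.

[15] C. Shi, Y. Bu and J. Fu, "Information-theoretic opacity-enforcement in Markov decision processes," arXiv:2405.00157, 2024.

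[16] N. Fijalkow, S. Kiefer and M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," *Logical Methods in Computer Science*, vol. 16, 2020.

[17] M. Benedikt, T. Duff, A. Sharad and J. Worrell, "Polynomial automata: Zeroness and applications," in *Proc. LICS*, 2017.

[18] R. Lazić and S. Schmitz, "The ideal view on Rackoff's coverability technique," *Information and Computation*, vol. 277, 2021.

[19] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.

[20] S. Schmitz, "Complexity hierarchies beyond Elementary," *ACM Trans. Computation Theory*, vol. 8, 2016.

[21] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[22] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[23] S. Kiefer, "On computing the total variation distance of hidden Markov models," in *Proc. ICALP*, 2018.
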